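\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cN}{\mathcal{N}}

\title{The Price of Data Poisoning in Contextual Bandits:\\ Optimal Attacks and a Black-Box Defense for Every Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who sees the pulled arm and then edits its reward can mislead any low-regret bandit algorithm. The cost of doing so is understood for $K$ arms and for linear models. We determine it for contextual bandits with an arbitrary policy class and no model of the rewards. Against the best-defended learner with unattacked regret $R$, inflicting regret $T/n$ costs $R/E(n)$, up to one logarithmic factor, where $E$ is an explicit combinatorial profile of the class. The optimal defense is a wrapper around any adversarial bandit algorithm, and it does not need the attacker's budget. For a known budget $C$, the minimax regret is the unattacked minimax regret plus $\min_n\{T/n+CE(n)\}$, up to a factor $O(\log T)$ that does not depend on the number of arms or policies. This factor cannot be removed. We also determine the price of poisoning for every finite class when the contexts, or both contexts and rewards, are i.i.d. The three answers differ polynomially. Threshold policies have regret $\widetilde\Theta(\sqrt T)$ in all three settings, and a budget of $\sqrt T$ turns this into $T^{1/2}$, $T^{2/3}$ and $T^{3/4}$.
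\end{abstract}

\section{Introduction}

A system that learns from user feedback can be steered by whoever is able to forge that feedback. Bandit algorithms are especially exposed, because they stop collecting data on actions that look bad. A few forged rewards can therefore stay uncorrected for a long time. The designer of such a system needs to know how much forgery it takes to do a given amount of damage, and which learner makes that amount largest.

\citet{ma2018} studied offline attacks, which edit a stored batch of rewards, and \citet{jun2018} studied online attacks, which edit each reward after the arm is pulled. \citet{liu2019} treated both models for stochastic bandits and argued that the weakness belongs to the problem itself: a learner with logarithmic regret can be driven to linear regret at logarithmic cost, by an attacker who does not know the learner. Later work sharpened the costs \citep{zuo2024} and attacked linear contextual bandits \citep{garcelon2020}.

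Defenses have been developed one model at a time. With $K$ arms, a known budget $C$ adds order $KC$ to the regret for stochastic rewards \citep{wang2024} and $O(KC\log T)$ for adversarial rewards \citep{yang2020}. In dimension $d$ it adds $\widetilde\Theta(dC)$ for stochastic linear rewards \citep{bogunovic2021,he2022} and for adversarial linear rewards \citep{liu2024,di2026}. \citet{he2022} also show that a linear learner with unattacked regret $R$ can be broken with budget $O(R/d)$. If the mean rewards lie in a known function class, \citet{ye2023} bound the added regret by $C$ times an eluder-type dimension, and the misspecification analysis of \citet{foster2020} gives about $\sqrt{KTC}$. These last two results are upper bounds. For the basic contextual problem of \citet{auer2002}, where the learner competes with a class of policies and assumes nothing about the rewards, we know of no result that says which classes can be defended or at what price.

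This paper answers that question. The answer is given by three profiles $S\le H\le E$ of the policy class. Roughly, each counts the places where a good policy can hide when one hiding place occupies a $1/n$ fraction of the rounds. Our contributions are the following.
\begin{enumerate}
\item We give an attack that inflicts regret $T/(8n)-R$ on any learner with unattacked regret $R$. Its budget is $8R/E(n)$ when contexts and rewards are adversarial, $8R/H(n)$ when the contexts are i.i.d., and $8R/S(n)$ when both are i.i.d.\ (Theorem~\ref{thm:attack}).
\item Our main result is a defense that matches this attack for every policy class and for all $n$ at once (Theorem~\ref{thm:adv}). It edits the rewards passed to an arbitrary adversarial bandit algorithm. Hence the minimax regret $V(C)$ under budget $C$ satisfies
\[
\max\Big\{V(0),\frac{P-1}{40}\Big\}\le V(C)\le 2V(0)+41\,P\log_2(2T),\qquad
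P=\min\Big\{T,\ \min_n\Big(\frac Tn+CE(n)\Big)\Big\}.
\]
The class may be infinite. The logarithm is necessary already for $K$ arms without contexts, where we find the minimax regret up to constants (Proposition~\ref{prop:log}).
\item For finite classes we match the attack, up to logarithms, in the other two settings. The same wrapper does so with i.i.d.\ contexts (Theorem~\ref{thm:hyb}). In the fully stochastic setting a batched algorithm does so for $R\gtrsim\sqrt{KT\log|\Pi|}$, even against offline attacks (Theorem~\ref{thm:iid}).
\end{enumerate}
One consequence is that the familiar guarantee ``unattacked regret plus a multiple of $C$'' is unavailable for most classes in use. With two arms and adversarial contexts, a price linear in $C$ (up to logarithms) is possible exactly when the policy eluder dimension is finite. Every other class pays $\sqrt{TC}$.

Several ingredients come from earlier work. With two arms, $S$ reduces to the star number \citep{hanneke2015} and $E$ to the policy version of the eluder dimension \citep{russo2013,foster2021,li2022}. \citet{foster2021} related these two numbers to gap-dependent regret under stochastic and adversarial contexts, and our hard instances are close to theirs. Cancelling a bias with a bonus for the comparator is an idea of \citet{agarwal2017} and \citet{lee2020}, and such bonuses were used against poisoning by \citet{yang2020}, \citet{liu2024} and \citet{di2026}. The cost of their bonuses scales with the number of arms or with a linear dimension. What is new here is a bonus that can be paid through the rewards of a black box, and whose total cost can be turned back into an attack. Our attacker is stronger than that of \citet{lykouris2018} and \citet{gupta2019}, who pays for corruptions whether or not the corrupted arm is pulled.

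Section~\ref{sec:problem} defines the models and the profiles. Sections~\ref{sec:offline} and~\ref{sec:online} treat offline and online attacks. Section~\ref{sec:examples} works out examples and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

There are $K$ arms, a countable context set $\mathcal X$, and a known class $\Pi$ of at least two policies $\pi:\mathcal X\to[K]$. We write $N=|\Pi|$ when $\Pi$ is finite. In round $t=1,\dots,T$ the environment produces a context $x_t$ and a reward vector $r_t\in[0,1]^K$. The learner sees $x_t$ and pulls an arm $a_t$. It is told $r'_t=r_t(a_t)+\epsilon_t$, where $\epsilon_t$ is chosen by the attacker. An attack has \emph{budget} $C$ if $\sum_t|\epsilon_t|\le C$ almost surely. Regret is measured on the true rewards:
\[
\Reg=\sup_{\pi\in\Pi}\ \EE\sum_{t=1}^T\big(r_t(\pi(x_t))-r_t(a_t)\big).
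\]
We consider three regimes.
\begin{itemize}
\item \emph{Stochastic:} the pairs $(x_t,r_t)$ are i.i.d.\ from an unknown distribution.
\item \emph{Hybrid:} $x_t$ is drawn from an unknown distribution $\mu$, independently of the past. An adversary who sees the past and $x_t$ chooses $r_t$.
\item \emph{Adversarial:} an adversary who sees the past chooses $x_t$ and $r_t$.
\end{itemize}
The \emph{clean regret} of a learner is its worst regret over the environments of the regime when there is no attack. The minimax regret $V(C)$ is the infimum over learners of the worst regret over environments and attacks of budget $C$. For convenience $T\ge2$ is a power of two. We put $\cN=\{1,2,4,\dots,T\}$ and $L=|\cN|=\log_2(2T)$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

\subsection{Offline attack system model}
The learner divides the rounds into batches and receives the rewards of a batch when the batch ends. The attacker reads the complete batch before choosing its edits.

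\subsection{Online attack system model}
The learner receives $r'_t$ at once. The attacker chooses $\epsilon_t$ knowing the past, $x_t$, $r_t$ and $a_t$. Against a batched learner, every online attack can also be carried out offline.

\subsection{Hiding schemes}
A policy $\pi$ \emph{uses} a pair $(z,b)\in\mathcal X\times[K]$ if $\pi(z)=b$.

\begin{definition}\label{def:scheme}
A \emph{hiding scheme} is a finite list of pairs $(z_j,b_j)$, called \emph{slots}, divided into ordered \emph{stages}, such that:
\begin{enumerate}
\item[(a)] each slot $j$ has a \emph{witness} $\pi_j\in\Pi$ that uses slot $j$ and uses no other slot of the same or an earlier stage;
\item[(b)] some \emph{reference policy} $\pi_0\in\Pi$ uses no slot.
\end{enumerate}
For $n\in\cN$, the three \emph{profiles} are the largest numbers of slots in a scheme of the following shapes.
\begin{center}
\begin{tabular}{lll}
\toprule
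Profile & Regime & Shape of the scheme\\
\midrule
$S(n)$ & stochastic & one stage, at most $n$ contexts\\
$H(n)$ & hybrid & at most $g$ stages and $n/g$ contexts in all, for some $g\in\cN$, $g\le n$\\
$E(n)$ & adversarial & at most $n$ stages, one context in each stage\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}\label{lem:basic}
We have $1\le S(n)\le H(n)\le E(n)\le(K-1)n$. Each $F\in\{S,H,E\}$ satisfies $F(n)\le F(2n)\le2F(n)$. A list that has the shape required for $F(n)$ and satisfies (a) has at most $F(n)+1\le2F(n)$ slots.
\end{lemma}
\begin{proof}
Two distinct policies give a scheme with one slot. Taking $g=1$ gives $S\le H$, and splitting each stage by context gives $H\le E$. A context carries at most $K-1$ slots. A sublist of a scheme is a scheme, so halving the stages or the contexts gives $F(2n)\le2F(n)$. For the last claim, delete one slot of the last stage and take its witness as $\pi_0$.
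\end{proof}

\section{Offline Attacks}\label{sec:offline}

We begin with an attack that applies in all three regimes. We then show that, in the stochastic regime, no offline attack does substantially better against a suitable batched learner.

\subsection{An attack on every learner}
Suppose that all slots of a scheme appear to pay badly. A learner with clean regret $R$ can try a typical slot only $O(R/F(n))$ times. If one slot in fact pays well, the attacker has to hide only these few trials.

\begin{theorem}\label{thm:attack}
Fix a regime, with profile $F$, and a learner whose clean regret is at most $R$, where $R>0$. For every $n\in\cN$ there are an environment of the regime and an attack of budget $8R/F(n)$ such that
\[
\Reg\ge\frac{T}{8n}-R .
\]
The attack only lowers the rewards of one context--arm pair, and it can be run offline or online.
\end{theorem}
Appendix~\ref{app:attack} contains the proof. The attacked slot can be chosen uniformly at random, so nothing about the learner is needed except $R$.

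\subsection{Defense by elimination with covers}
For $U\subseteq\Pi$ let $U(x)=\{\pi(x):\pi\in U\}$. The defense rests on the fact that about $S(n)$ policies suffice to imitate every other policy on all but a $1/n$ fraction of the contexts.

\begin{lemma}\label{lem:cover}
Let $\nu$ be a distribution on $\mathcal X$, let $W\subseteq\Pi$ be finite and nonempty, and let $s\in\cN$. There is a nonempty $U\subseteq W$ with $|U|\le4S(s)$ such that $\nu\{x:\pi(x)\notin U(x)\}\le1/s$ for all $\pi\in W$.
\end{lemma}

We use these covers inside policy elimination \citep{dudik2011}. The algorithm has a parameter $R>0$. Put $\Lambda=\ln(2NT^2)$ and $m_k=\lceil256KL^2\Lambda k^2+8Rk\rceil$. Start with $W=\Pi$, and run the following batch for $k=1,2,4,\dots$ until time runs out.
\begin{enumerate}
\item Follow any policy of $W$ for $m_k$ rounds. Apply Lemma~\ref{lem:cover} to the empirical distribution of these contexts to get covers $U_s\subseteq W$ for $s=1,2,4,\dots,k$.
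\item In each of the next $m_k$ rounds, set $s=k$ with probability $1/2$, and otherwise draw $s$ uniformly from $\{1,2,4,\dots,k\}$. Follow a uniformly random policy of $U_s$. Let $q(a\mid x)$ be the resulting probability of arm $a$ in context $x$.
\item From the rounds of step 2 compute, for $\pi\in W$,
\[
\hat v(\pi)=\frac1{m_k}\sum_t\frac{r'_t\,\one\{a_t=\pi(x_t)\in U_k(x_t)\}}{q(a_t\mid x_t)} .
\]
Keep in $W$ the policies whose estimate is within $8/k$ of the largest.
\end{enumerate}

\begin{theorem}\label{thm:iid}
Consider the stochastic regime with a finite class, and let $R>0$. The algorithm uses at most $L$ batches. For every $n\in\cN$ and every offline attack of budget $R/S(n)$,
\[
\Reg=O\Big(L\sqrt{KT\log(NT)}+RL+\frac Tn\Big).
\]
\end{theorem}
Lemma~\ref{lem:cover} and Theorem~\ref{thm:iid} are proved in Appendices~\ref{app:cover} and~\ref{app:iid}. The algorithm knows neither $n$ nor the budget. When $R\ge\sqrt{KT\log(NT)}$, its clean regret is $O(RL)$, and it matches Theorem~\ref{thm:attack} up to this factor $L$ at every level of damage.

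\section{Online Attacks}\label{sec:online}

Elimination is impossible once the rewards can change, since a policy that has done badly may still turn out best. An adversarial bandit algorithm handles such changes, but it competes on the \emph{poisoned} rewards. If it pulls an arm with probability $p$, then each unit of budget can remove $1/p$ units from that arm's apparent total. The defense must protect rarely pulled arms without exploring all of them.

\subsection{A black-box defense by subsidies}
Let $\mathcal B$ be any contextual bandit algorithm, given as a rule that maps its history and $x_t$ to a distribution $p_t$ on the arms. We report an inflated reward whenever $\mathcal B$ pulls an arm that it considered too unlikely. The meaning of ``too unlikely'' becomes stricter as the policies that use the arm collect subsidies.

The wrapper takes a profile $F$, a number $R>0$ and a starting level $D_0\in\cN$. Define
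\[
\gamma(D)=\frac{2R}{D\,F(T/D)}\quad(D\in\cN),\qquad
\lambda(h)=\min\{D\in\cN:D\ge D_0,\ D>h\}\quad(0\le h<T).
\]
By Lemma~\ref{lem:basic}, $\gamma$ is nonincreasing. Round $t$ proceeds as follows.
\begin{enumerate}
\item Pass $x_t$ to $\mathcal B$ and obtain $p_t$.
\item Let $h_t(\pi)=|\{s<t:\pi(x_s)\in A_s\}|$. For each arm $a\in\Pi(x_t)$ compute its \emph{level}
\[
D_t(a)=\lambda\big(\min\{h_t(\pi):\pi\in\Pi,\ \pi(x_t)=a\}\big).
\]
The set of \emph{subsidized} arms is $A_t=\{a\in\Pi(x_t):p_t(a)<\gamma(D_t(a))\}$.
\item Pull $a_t\sim p_t$. Set $y_t=2$ if $a_t\in A_t$, and otherwise let $y_t$ be $r'_t$ clipped to $[0,1]$. Report $y_t/2$ to $\mathcal B$.
\end{enumerate}
Each minimum in step 2 takes one call to a cost-sensitive classification oracle for $\Pi$, with cost $t$ on the arms other than $a$ at $x_t$. The wrapper thus adds $K$ oracle calls per round.

\begin{theorem}\label{thm:adv}
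Consider the adversarial regime with any class $\Pi$, and let $\mathcal B$ have clean regret at most $R_0$. Run the wrapper with $F=E$ and any $R>0$. For every $n\in\cN$ and every online attack of budget $R/E(n)$,
\[
\Reg\le2R_0+41R\log_2\frac{2T}{D_0}+\frac12\max\Big\{\frac Tn,D_0\Big\}.
\]
In particular, $D_0=1$ gives $\Reg\le2R_0+41RL+T/(2n)$.
\end{theorem}

The proof, in Appendices~\ref{app:reduction} and~\ref{app:adv}, has two parts. The first shows that, up to the last term of the bound, each policy gains at least as much from subsidies as it can lose to the attacker. The second shows that the learner seldom collects a subsidy. If subsidies were frequent, a random sample of them would contain a hiding scheme with more slots than $E$ allows.

Theorems~\ref{thm:attack} and~\ref{thm:adv} give the trade-off between learning and security. Fix any $R\ge\max\{1,V(0)\}$. One learner has clean regret $O(RL)$ and, for every $n$, holds all attackers of budget $R/E(n)$ to regret $O(RL+T/n)$. Every learner with clean regret $R$ suffers $T/(8n)-R$ at eight times that budget. Without contexts $E(n)=K-1$, so the learner passes abruptly from safety to linear regret at budget about $R/K$. This is the fragility seen by \citet{liu2019}. In richer classes substantial damage begins at far smaller budgets.

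\subsection{Random contexts}
With i.i.d.\ contexts the adversary can no longer order the contexts, but it can still choose when each of them matters. The same wrapper is optimal once it is given the profile $H$.

\begin{theorem}\label{thm:hyb}
Consider the hybrid regime with a finite class, and let $\mathcal B$ have clean regret at most $R_0$ in this regime. Run the wrapper with $F=H$, any $R>0$, and the least $D_0\in\cN$ with $D_0\ge\min\{T,\ln(NT)\}$. For every $n\in\cN$ and every online attack of budget $R/H(n)$,
\[
\Reg\le2R_0+O\Big(RL^2+\frac Tn+\log(NT)\Big).
\]
\end{theorem}
See Appendix~\ref{app:hyb} for the proof. The wrapper does not need to know $\mu$.

\subsection{Minimax regret for a known budget}
Define the \emph{price of poisoning} for the profile $F$ as
\[
P_F(C)=\min\Big\{T,\ \min_{n\in\cN}\Big(\frac Tn+C\,F(n)\Big)\Big\}.
\]

\begin{corollary}\label{cor:minimax}
In each regime, with its profile $F$, we have $V(C)\ge\max\{V(0),(P_F(C)-1)/40\}$. Moreover,
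\begin{align*}
V(C)&\le2V(0)+41L\,P_E(C)&&\text{(adversarial, any class)},\\
V(C)&\le2V(0)+O\big(L^2P_H(C)+\log N\big)&&\text{(hybrid, finite class)},\\
V(C)&=O\big(L\sqrt{KT\log(NT)}+L\,P_S(C)\big)&&\text{(stochastic, finite class)}.
\end{align*}
\end{corollary}

The factor $L$ in the first bound cannot be removed.

\begin{proposition}\label{prop:log}
Let $\Pi$ consist of the $K$ constant policies, and let $1\le C\le T/(2K)$. In the adversarial regime,
\[
V(C)=\Theta\Big(\sqrt{KT}+KC\log\frac{T}{KC}\Big).
\]
\end{proposition}
So a logarithm is also needed in the bound of \citet{yang2020}. Both statements are proved in Appendix~\ref{app:minimax}.

\section{Worked Examples}\label{sec:examples}

Table~\ref{tab:examples} lists the price for four classes. In all three regimes these classes have $V(0)=O(\sqrt{KT\log N})$ by EXP4, and $V(0)=\Omega(\sqrt T)$ by the two-armed lower bound \citep{auer2002}.

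\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Class & Stochastic & Hybrid & Adversarial\\
\midrule
Constant policies & $KC$ & $KC$ & $KC$\\
Parities on $\{0,1\}^d$ & $\min\{dC,\sqrt{TC}\}$ & $\min\{dC,\sqrt{TC}\}$ & $\min\{dC,\sqrt{TC}\}$\\
Thresholds & $C$ & $T^{1/3}C^{2/3}$ & $\sqrt{TC}$\\
One exception & $\sqrt{KTC}$ & $\sqrt{KTC}$ & $\sqrt{KTC}$\\
\bottomrule
\end{tabular}
\caption{The price $P_F(C)$ up to constants, for $1\le C\le T/K$.}\label{tab:examples}
\end{table}

\paragraph{Two arms.} When $K=2$, the arm of a slot is the one that $\pi_0$ does not pull, so each context carries at most one slot. Hence $S(n)=\min\{n,\mathfrak s\}$ and $E(n)=\min\{n,\mathfrak e\}$, where $\mathfrak s$ is the star number and $\mathfrak e$ is the policy eluder dimension. The stochastic and adversarial prices are of order $\min\{\mathfrak sC,\sqrt{TC}\}$ and $\min\{\mathfrak eC,\sqrt{TC}\}$. A stage has at most $\mathfrak s$ slots, so $H(n)\le\max_g\min\{g\mathfrak s,n/g\}\le\sqrt{n\mathfrak s}$. Using one slot per stage gives $H(n)\ge\min\{\sqrt{n/2},\mathfrak e\}$.

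\paragraph{Parities.} Let $\pi_w(x)=\langle w,x\rangle\bmod2$. The difference $w_j-w_0$ is orthogonal to the earlier contexts of a scheme but not to $z_j$, so the contexts are linearly independent over $\mathbb F_2$. The unit vectors form a one-stage scheme. Thus $\mathfrak s=\mathfrak e=d$. The price is at most of order $dC$, although the policies span a real vector space of dimension $2^d-1$.

\paragraph{Thresholds.} Let $\mathcal X=[T]$, and for $\theta\in[T+1]$ let $\pi_\theta$ pull arm 2 exactly when $x\ge\theta$. A stage has at most one slot on each side of the reference threshold, so $\mathfrak s=2$. The slots $(j,2)$ in increasing order, with witnesses $\pi_j$ and reference $\pi_{T+1}$, give $\mathfrak e=T$. So $S(n)$, $H(n)$ and $E(n)$ are of order $1$, $\sqrt n$ and $n$.

\paragraph{One exception.} Let $\mathcal X=[T]$, and let $\Pi$ contain the policies that pull arm 1 on all contexts but at most one. Then $S(n)=(K-1)n$, the largest possible value. The same holds for any class that contains this one, such as intervals or half-planes with two arms. By Theorem~\ref{thm:attack}, a budget of order $RD/(KT)$ inflicts regret $D\gg R$ on any learner with clean regret $R$. For a learner with regret $\widetilde O(\sqrt{KT})$, each unit of poison does about $\sqrt{KT}$ units of damage.

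\section{Conclusion}\label{sec:conclusion}

The cost of poisoning a contextual bandit is set by the number of places in which a good policy can hide. Hiding one slot is an optimal attack, and subsidizing rarely pulled arms is an optimal defense when rewards are adversarial, in both cases up to logarithms. These statements concern regret in the worst environment, with unrestricted rewards. They do not address attacks on a given instance or with a given target, and a known reward model can lower the price. We leave open whether the stochastic regime has a black-box defense, and whether the hybrid regime needs its second logarithm.

\appendix

\section{Details on the offline attacks}

\subsection{Proof of Theorem~\ref{thm:attack}}\label{app:attack}
Take a scheme of the required shape with $k=F(n)$ slots. Let $g=1$ in the stochastic regime, let $g$ be as in the definition of $H(n)$ in the hybrid regime, and let $g=n$ in the adversarial regime. Split the horizon into $g$ intervals of $T/g$ rounds and assign the $i$th stage to the $i$th interval.

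In the adversarial regime, the context during an interval is the context of its stage, or arbitrary if it has no stage. In the other regimes, contexts are i.i.d.\ uniform on the at most $n/g$ contexts of the scheme. Let $M_j$ count the rounds with context $z_j$ in the interval of slot $j$. In the adversarial regime $M_j=T/n$. Otherwise $M_j$ stochastically dominates a binomial variable whose mean $T/n$ is an integer, and hence a median. In all cases $\PP(M_j\ge T/n)\ge1/2$.

In \emph{environment $0$}, each slot pays $0$ during its own interval, and all other rewards are $1/2$. Let $N_j$ count the rounds of that interval in which the unattacked learner plays slot $j$. The reference policy always earns $1/2$, so
\begin{equation}\label{eq:clean}
\tfrac12\sum_{j=1}^k\EE N_j\le R .
\end{equation}
\emph{Environment $j$} differs in two ways: slot $j$ pays $1$ during its interval, and all rewards after that interval are $1/2$. For $g=1$ these environments are all i.i.d. By condition (a), $\pi_j$ earns the largest reward in every round of environment $j$, so each round contributes nonnegative regret against $\pi_j$.

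Put $C=8R/k$. In environment $j$ the attacker replaces the reward $1$ by $0$ the first $\lfloor C\rfloor$ times it is received. Couple this run with the unattacked run in environment $0$, using the same contexts and the same randomness of the learner. If $N_j\le C$, the learner acts identically in the two runs until the interval of slot $j$ ends. Its regret against $\pi_j$ is then at least $(M_j-N_j)/2$.

Let $J$ be uniform on $[k]$. By \eqref{eq:clean}, $\EE N_J\le2R/k$, so $\PP(N_J>C)\le1/4$. The event $G=\{N_J\le C,\ M_J\ge T/n\}$ therefore has probability at least $1/4$. The regret averaged over $J$ is at least
\[
\tfrac12\EE\big[(M_J-N_J)\one_G\big]\ge\frac T{8n}-\frac Rk\ge\frac T{8n}-R ,
\]
and some $j$ attains the average.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Choose $U\subseteq W$ to maximize $\EE_{x\sim\nu}|U(x)|-|U|/s$. A singleton scores $1-1/s\ge0$, so we may take $U$ nonempty. Adding a policy does not raise the score, which is the required covering property.

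Removing a policy does not raise the score either. So for each $\pi\in U$, the contexts on which $\pi$ differs from all other members of $U$ have mass at least $1/s$. Among $s$ independent draws from $\nu$, one is such a context with probability at least $1-(1-1/s)^s\ge1/2$. Hence some set of at most $s$ contexts contains such a context for at least half of the members of $U$. These members witness a one-stage list satisfying (a). By Lemma~\ref{lem:basic}, $|U|/2\le2S(s)$.\qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Let $\mu$ be the law of the contexts and $v(\pi)=\EE\,r_t(\pi(x_t))$. Batch $k$ has length at least $2k$, so at most $L$ batches begin. Fix a batch $k$ that is completed, and condition on the earlier batches.

\emph{The covers generalize.} Fix $s\le k$. If a pair $(U,\pi)$ has $\mu\{\pi(x)\notin U(x)\}>2/s$, then by the Chernoff bound its empirical frequency in step 1 is at most $1/s$ with probability at most $e^{-m_k/(4s)}\le e^{-64K\Lambda s}$. There are at most $N^{4S(s)+1}\le e^{5K\Lambda s}$ pairs with $1\le|U|\le4S(s)$. So, except with probability $Le^{-59\Lambda}\le T^{-2}$,
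\begin{equation}\label{eq:gen}
\mu\{x:\pi(x)\notin U_s(x)\}\le2/s\qquad\text{for all }\pi\in W,\ s=1,2,4,\dots,k .
\end{equation}

\emph{The estimates are accurate.} Condition on step 1 and assume \eqref{eq:gen}. We have $q(a\mid x)\ge1/(8S(k))$ for $a\in U_k(x)$, and $q(a\mid x)\ge1/(8LKs)$ for $a\in U_s(x)$. Fix $\pi\in W$, and let $\bar v(\pi)$ be the estimate $\hat v(\pi)$ computed from the true rewards. It is an average of $m_k$ i.i.d.\ terms in $[0,8S(k)]\subseteq[0,8Kk]$. By \eqref{eq:gen}, their mean is within $2/k$ of $v(\pi)$.

By \eqref{eq:gen} again, the contexts on which $s$ is the least index with $\pi(x)\in U_s(x)$ have mass at most $4/s$. So the second moment of each term is at most
\[
\EE_{x\sim\mu}\frac{\one\{\pi(x)\in U_k(x)\}}{q(\pi(x)\mid x)}\le\sum_s\frac4s\cdot8LKs\le32KL^2 .
\]
By Bernstein's inequality and a union bound, except with probability $2Ne^{-\Lambda}=T^{-2}$, every $\bar v(\pi)$ differs from its mean by at most
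\[
\sqrt{\frac{64KL^2\Lambda}{m_k}}+\frac{8Kk\Lambda}{m_k}\le\frac1k .
\]
Now let $k\le n$. However the edits are chosen, they total at most $R/S(n)\le R/S(k)$, so $|\hat v(\pi)-\bar v(\pi)|\le8R/m_k\le1/k$. Altogether $|\hat v(\pi)-v(\pi)|\le4/k$ on $W$.

\emph{The regret.} The exceptional events have total probability at most $2L/T^2$ and contribute $O(1)$. Outside them, induction shows that an optimal policy survives each batch $k\le n$, and that every survivor is $16/k$-optimal. The set $W$ only shrinks. So the policies followed are $32/k$-optimal in each batch $k\le n$ and $16/n$-optimal afterwards. The policy followed in a round is independent of that round's context and rewards. Therefore
\[
\Reg\le O(1)+\frac{16T}n+\sum_{k\in\cN}\frac{32}k\min\{T,2m_k\}
\le O(1)+\frac{16T}n+512RL+32\sum_{k\in\cN}\min\Big\{\frac Tk,514KL^2\Lambda k\Big\}.
\]
The last sum consists of two geometric series and is $O(L\sqrt{KT\Lambda})$.\qed

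\section{Details on the online attacks}

\subsection{Subsidies offset the attack}\label{app:reduction}

\begin{lemma}\label{lem:reduction}
In the adversarial or hybrid regime, let $\mathcal B$ have clean regret at most $R_0$. For every $n\in\cN$ and every online attack of budget $C=R/F(n)$, the wrapper satisfies
\[
\Reg\le2R_0+R+\frac12\max\Big\{\frac Tn,D_0\Big\}+2\,\EE\sum_{t=1}^Tp_t(A_t).
\]
\end{lemma}
\begin{proof}
As in \citet{liu2024}, draw the attacker's randomness for round $t$ before $a_t$, and let $\epsilon_t(a)$ be the edit it would make if $a$ were pulled. Let $y_t(a)=2$ for $a\in A_t$, and otherwise let $y_t(a)$ be $r_t(a)+\epsilon_t(a)$ clipped to $[0,1]$. The vector $y_t(\cdot)/2\in[0,1]^K$ is determined before $a_t$ is drawn, and $\mathcal B$ is told its $a_t$th coordinate. So $\mathcal B$ faces an unattacked environment of the same regime. For a fixed $\pi\in\Pi$, writing $a^*_t=\pi(x_t)$, we get
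\begin{equation}\label{eq:base}
\EE\sum_t\big(y_t(a^*_t)-y_t(a_t)\big)\le2R_0 .
\end{equation}
By the definition of $y_t$,
\begin{align*}
r_t(a_t)&\ge y_t(a_t)-|\epsilon_t|-2\cdot\one\{a_t\in A_t\},\\
r_t(a^*_t)&\le y_t(a^*_t)-\one\{a^*_t\in A_t\}+|\epsilon_t(a^*_t)|\,\one\{a^*_t\notin A_t\}.
\end{align*}
Let $D^*=\lambda(h_T(\pi))$. In every round $D_t(a^*_t)\le\lambda(h_t(\pi))\le D^*$. Since $\gamma$ is nonincreasing, $a^*_t\notin A_t$ implies $p_t(a^*_t)\ge\gamma(D^*)>0$. Hence
\[
\EE\sum_t|\epsilon_t(a^*_t)|\,\one\{a^*_t\notin A_t\}
=\EE\sum_t\frac{|\epsilon_t|\,\one\{a_t=a^*_t\notin A_t\}}{p_t(a_t)}
\le\EE\frac{C}{\gamma(D^*)} .
\]
The equality averages over $a_t$ in each round, and the inequality holds on every sample path. Combining these facts with \eqref{eq:base}, the regret against $\pi$ is at most
\[
2R_0+C+2\,\EE\sum_tp_t(A_t)+\EE\Big[\frac C{\gamma(D^*)}-h_T(\pi)\Big].
\]
Put $\bar D=\max\{T/n,D_0\}$. For $D\ge\bar D$ we have $F(T/D)\le F(n)$, so $C/\gamma(D)\le D/2$. If $D^*\le\bar D$, the bracket is at most $C/\gamma(\bar D)\le\bar D/2$. If $D^*>\bar D$, the minimality in the definition of $\lambda$ gives $h_T(\pi)\ge D^*/2$, and the bracket is at most $0$. Finally, $C\le R$.
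\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}
We count subsidies with the random sampling method of \citet{clarkson1989}.

\begin{lemma}\label{lem:count}
Let $D\in\cN$, $x_1,\dots,x_T\in\mathcal X$ and $B_1,\dots,B_T\subseteq[K]$. Suppose that for every $t$ and $a\in B_t$ there is $\pi_{t,a}\in\Pi$ with $\pi_{t,a}(x_t)=a$ and $|\{s<t:\pi_{t,a}(x_s)\in B_s\}|<D$. Then $\sum_t|B_t|\le10\,D\,E(T/D)$.
\end{lemma}
\begin{proof}
Put $n=T/D$ and keep each round independently with probability $1/(2D)$. Say that $(t,a)$, with $a\in B_t$, \emph{survives} if round $t$ is kept and no round $s<t$ with $\pi_{t,a}(x_s)\in B_s$ is kept. This has probability at least $1/(4D)$.

The pairs $(x_t,a)$ of the survivors, with one stage per round, satisfy (a) with witnesses $\pi_{t,a}$. Suppose that $n'$ rounds are kept. Deleting one slot of the last stage leaves a scheme, which splits into at most $\lceil n'/n\rceil$ schemes of at most $n$ stages each. So there are at most $1+(1+n'/n)E(n)$ survivors. Since $\EE n'=n/2$,
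\[
\frac1{4D}\sum_t|B_t|\le1+\frac32E(n)\le\frac52E(n).\qedhere
\]
\end{proof}

Fix a sample path and a level $D$, and let $B_t=\{a\in A_t:D_t(a)=D\}$. For $a\in B_t$, the policy that attains the minimum in step 2 has $h_t(\pi)<D$. Since $B_s\subseteq A_s$, Lemma~\ref{lem:count} applies, and
\[
\sum_tp_t(B_t)\le\gamma(D)\sum_t|B_t|\le20R .
\]
There are $\log_2(2T/D_0)\ge1$ levels. Summing over them and applying Lemma~\ref{lem:reduction} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hyb}}\label{app:hyb}
Here we sample a grid of contexts and times.

\begin{lemma}\label{lem:grid}
Let $D\in\cN$ and let $B_t(x)\subseteq[K]$ for $t\le T$ and $x\in\mathcal X$. Put $u_t(\pi)=\mu\{x:\pi(x)\in B_t(x)\}$. Suppose that whenever $a\in B_t(x)$, some $\pi\in\Pi$ has $\pi(x)=a$ and $\sum_{s\le t}u_s(\pi)\le4D$. Then
\[
\sum_t\EE_{x\sim\mu}|B_t(x)|\le104\,L\,D\,H(T/D).
\]
\end{lemma}
\begin{proof}
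Put $n=T/D$, $I(x,a)=\{t:a\in B_t(x)\}$ and $f(x,a)=|I(x,a)|/T$. We must bound $T\,\EE_x\sum_af(x,a)$. When $I(x,a)$ is nonempty, let $\pi_{x,a}$ be the policy that the hypothesis provides for its \emph{last} element. Thus
\begin{equation}\label{eq:last}
\sum_{s\le\max I(x,a)}u_s(\pi_{x,a})\le4D .
\end{equation}
By Lemma~\ref{lem:basic}, $|\Pi(x)|\le2H(n)$ for every $x$. So the pairs with $f\le1/n$ contribute at most $2DH(n)$. Divide the other pairs into classes $\{1/(2g)<f\le1/g\}$, for $g=1,2,4,\dots,n/2$. Fix one class. Put $m=n/g$, and let $w$ be $\EE_x\sum_af(x,a)$ with the sum restricted to this class.

Draw contexts $z_1,\dots,z_m$ from $\mu$ and times $t_1,\dots,t_g$ uniformly from $[T]$, and keep each point $(i,l)\in[m]\times[g]$ with probability $\theta=1/26$, all independently. Call $(i,l,a)$ a \emph{cell} if $(i,l)$ is kept, $(z_i,a)$ is in the class, and $t_l\in I(z_i,a)$. The expected number of cells is $\theta nw$. A cell $(i,l,a)$ is \emph{spoiled} if there is another cell $(i',l',a')$ with $t_{l'}\le t_l$ and $\pi_{z_i,a}(z_{i'})=a'$. Necessarily $(i',l')\ne(i,l)$.

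Condition on $z_i$ and on $(i,l,a)$ being a cell. Then $t_l$ is uniform on $I=I(z_i,a)$, and the remaining draws are unaffected. Write $\pi=\pi_{z_i,a}$. Using \eqref{eq:last}, we bound the expected number of spoiling cells of each kind.
\begin{itemize}
\item For $i'=i$ and $l'\ne l$ we have $a'=a$, and the bound is $\theta g\,f(z_i,a)\le\theta$.
\item For $i'\ne i$ and $l'=l$, it is $\theta m\,|I|^{-1}\sum_{t\in I}u_t(\pi)\le\theta m\cdot(2g/T)\cdot4D=8\theta$.
\item For $i'\ne i$ and $l'\ne l$, it is $\theta mg\,T^{-1}\sum_{s\le\max I}u_s(\pi)\le4\theta$.
\end{itemize}
The total is $13\theta=1/2$, so the expected number of unspoiled cells is at least $nw/52$.

Arrange the unspoiled cells into stages by increasing value of $t_l$. Their pairs $(z_i,a)$ satisfy (a), with at most $g$ stages and $n/g$ contexts. By Lemma~\ref{lem:basic} there are at most $2H(n)$ of them. Hence $Tw\le104DH(n)$. Summing over the at most $L-1$ classes finishes the proof.
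\end{proof}

We may assume $\ln(NT)\le T$, since otherwise the theorem is trivial. Fix a level $D\ge D_0$. Let $B_t(x)$ be the set of arms that would be subsidized and have level $D$ in round $t$ if the context were $x$. Let $p_t(\cdot\mid x)$ be the distribution that $\mathcal B$ would then use. Both are determined before $x_t$ is drawn. So $\xi_t(\pi)=\one\{\pi(x_t)\in B_t(x_t)\}$ has conditional mean $u_t(\pi)$.

Since $1-u(1-e^{-1})\le e^{-u/2}$, the process $\exp\sum_{s<t}\big(u_s(\pi)/2-\xi_s(\pi)\big)$ is a nonnegative supermartingale. Also $\sum_{s<t}\xi_s(\pi)\le h_t(\pi)$. By Ville's inequality, except with probability $Ne^{-D}\le1/T$,
\[
\sum_{s<t}u_s(\pi)\le2h_t(\pi)+2D\qquad\text{for all }t\text{ and }\pi .
\]
If $a\in B_t(x)$, some $\pi$ has $\pi(x)=a$ and $h_t(\pi)\le D-1$. On the event above this policy has $\sum_{s\le t}u_s(\pi)\le4D$, so Lemma~\ref{lem:grid} applies. Therefore
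\[
\EE\sum_tp_t(B_t(x_t))=\EE\sum_t\EE_{x\sim\mu}\,p_t(B_t(x)\mid x)\le\gamma(D)\cdot104LDH(T/D)+T\cdot\frac1T=208RL+1 .
\]
Sum over the at most $L$ levels and apply Lemma~\ref{lem:reduction}, noting that $D_0\le2\ln(NT)$.\qed

\subsection{Proofs of Corollary~\ref{cor:minimax} and Proposition~\ref{prop:log}}\label{app:minimax}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Clearly $V(C)\ge V(0)$. Suppose that a learner has regret at most $R>0$ against all attacks of budget $C$. Its clean regret is then at most $R$. If $T\le16R$, then $P_F(C)\le16R$. Otherwise let $n\in\cN$ be largest with $T/n>16R$. Theorem~\ref{thm:attack} forces $C<8R/F(n)$, and the maximality of $n$ gives $T/n\le\max\{32R,1\}$. So $P_F(C)\le40R+1$.

The upper bounds are trivial if $P_F(C)=T$. Otherwise take $n$ that attains the minimum in $P_F(C)$. Apply Theorem~\ref{thm:adv}, \ref{thm:hyb} or~\ref{thm:iid}, letting $R$ decrease to $CF(n)$ and $R_0$ decrease to $V(0)$.
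\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Without attacks the minimax regret for $K$ arms is $\Theta(\sqrt{KT})$, also against adaptive adversaries \citep{auer2002,audibert2010}. Here $E(n)=K-1$. The upper bound is Theorem~\ref{thm:adv} with $R=(K-1)C$, $n=T$ and $D_0\in[KC,2KC]$.

For the lower bound, put $\rho=T/(KC)\ge2$, and let a learner have regret at most $R$ against budget $C$. We show that $R=\Omega(KC\log\rho)$. Corollary~\ref{cor:minimax} gives $R\ge(K-1)C/40$, so we may assume that $\rho$ exceeds a large constant. We may also assume $R\le KC\sqrt\rho$. Put $\tau_0=\lceil5KC\sqrt\rho\,\rceil$, so that $\tau_0>4R$ and $\tau_0\ge C$. The horizon contains $\Omega(\log\rho)$ disjoint intervals $(\tau,4\tau]$ with $\tau=4^i\tau_0$, $i\ge0$.

In environment $0$, arm 1 always pays $1/2$ and the other arms pay $0$. Fix one of the intervals and an arm $a\ne1$. Let $G$ be the event that, in environment $0$, the learner pulls $a$ at most $C$ times in this interval. Now change the environment so that $a$ pays $1$ in the interval and all arms pay $1/2$ afterwards. Let the attacker replace the first $\lfloor C\rfloor$ received rewards of $1$ by $0$, and couple the two runs.

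Up to time $4\tau$, arm $a$ earns $3\tau$. The learner earns at most $\tau/2+3\tau$ in any case, and at most $2\tau+C/2\le5\tau/2$ on $G$. If $\PP(G)\ge3/4$, its regret is at least $\frac34\cdot\frac\tau2-\frac14\cdot\frac\tau2=\tau/4>R$, which is impossible. So in environment $0$ each arm $a\neq1$ is pulled at least $C/4$ times in expectation in each interval. Every such pull costs $1/2$, which gives $R=\Omega(KC\log\rho)$.
\end{proof}

\end{document}
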